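\documentclass[letterpaper,10pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}_\varepsilon}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}

\title{\LARGE\bf A short proof of the Lyapunov inequality for the dissipative
stabilization of finite-energy grid states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sellem, Campagne-Ibarcq, Mirrahimi, Sarlette and Rouchon obtained an
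exponential Lyapunov estimate for a Lindblad equation with four dissipators,
designed to stabilize the square Gottesman--Kitaev--Preskill code at finite
energy. A short proof of their theorem is given, with the same rate and on the
same range $0<\varepsilon\le 1/(4\sqrt\pi)$ of the regularization parameter.
It consists in adding two squares and applying the Cauchy--Schwarz inequality
twice, and it requires no numerical verification. The operator inequality is
proved on an explicit dense domain. As in the original theorem, the resulting
decay along trajectories is an \emph{a priori} estimate.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Quantum error correction needs redundancy, and bosonic codes find it in the
many levels of a single oscillator. In the code of Gottesman, Kitaev and
Preskill (GKP)~\cite{GKP}, a qubit is carried by grid states, which are fixed
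by two commuting phase-space translations. One way to protect such a qubit is
to couple the oscillator to a reservoir that drives it back to the codespace.
The control problem is then to certify this attraction and to bound its speed,
typically with a Lyapunov function. For cat codes, this was done by Azouit,
Sarlette and Rouchon~\cite{ASR}.

For finite-energy GKP states, Royer, Singh and Girvin~\cite{RSG} proposed a
reservoir with two dissipators. Sellem, Campagne-Ibarcq, Mirrahimi, Sarlette
and Rouchon~\cite{SCMSR} then introduced four commuting Lindblad operators
$\bV_k$ and showed that $\bW=\sum_k\bV_k^\dag\bV_k$ is an exponential Lyapunov
function, with an explicit rate. The later convergence analyses
in~\cite{PRX,RRS} deal with other Lindblad operators, which are easier to
implement and stabilize the code approximately. We know of no proof
of~\cite[theorem~1]{SCMSR} other than the original one.

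That proof writes the derivative of $\bW$ as a Hermitian form in four operators
and diagonalizes its matrix. It then factors the $\bV_k$ through half
translations, expands the resulting products into trigonometric and hyperbolic
functions of position and momentum, and compares these non-commuting functions
through a separate operator inequality. The ordering of the eigenvalues and the
positivity of the rate are checked numerically.

Here we start from the same Hermitian form and reach the same rate without
these computations. The main point is that opposite stabilizers are inverse to
each other. Opposite arguments of the form are therefore related by a product
of three stabilizers or adjoints, and the Cauchy--Schwarz inequality shows that
the angle between them cannot be small.

Section~\ref{sec:model} recalls the model and the relations between its
stabilizers. Section~\ref{sec:expo} states the theorem, and
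section~\ref{sec:conclusion} compares the two proofs. The complete argument is
in appendix~\ref{ap:proof}, and the signs of the constants are established in
appendix~\ref{ap:scalar}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Lindblad dissipators and exchange relations of the stabilizers}
\label{sec:model}

Let $\bQ$ and $\bP$ be the position and momentum operators on
$L^2(\mathbb R)$, with $[\bQ,\bP]=i$. Take $\eta=2\sqrt\pi$ and
$\varepsilon>0$. Following~\cite{SCMSR}, put
\[
\bR=\cosh(\varepsilon)\bQ+i\sinh(\varepsilon)\bP,\qquad
\bS=-i\sinh(\varepsilon)\bQ+\cosh(\varepsilon)\bP,
\]
and, with $(\bR_1,\bR_2,\bR_3,\bR_4)=(\bR,\bS,-\bR,-\bS)$,
\[
\bU_k=e^{i\eta\bR_k},\qquad \bV_k=\bU_k-\bI,\qquad
\bW=\sum_k\bV_k^\dag\bV_k .
\]
Indices are always taken modulo $4$. The $\bU_k$ are the stabilizers of the
finite-energy GKP code. The master equation is
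\begin{equation}\label{eq:Lindblad}
\frac{d}{dt}\rho=\cL(\rho)\triangleq
\sum_k\bV_k\rho\bV_k^\dag-\tfrac12(\bW\rho+\rho\bW),
\end{equation}
and the adjoint generator is
$\cL^*(\bA)=\sum_k\bV_k^\dag\bA\bV_k-\tfrac12(\bW\bA+\bA\bW)$.

We let these unbounded operators act on the space $\cE$ of entire functions
$\psi$ such that, for every $M>0$, $e^{M|z|}\psi(z)$ is bounded on the strip
$|\operatorname{Im}z|\le M$. This space contains the Fock states, so it is
dense. For $\mu,\nu\in\mathbb C$, it is invariant under
\[
\big(e^{i(\mu\bQ+\nu\bP)}\psi\big)(x)=e^{i\mu(x+\nu/2)}\,\psi(x+\nu),
\]
whose adjoint on $\cE$ is $e^{-i(\bar\mu\bQ+\bar\nu\bP)}$, by a shift of the
integration contour. The same formula gives the Weyl relation
$e^{\bA}e^{\bB}=e^{[\bA,\bB]}e^{\bB}e^{\bA}$ for complex linear combinations
$\bA,\bB$ of $\bQ$ and $\bP$. Scalar products are linear in their second
argument.

Set
\[
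s=\sinh(2\varepsilon),\qquad c=\cosh(2\varepsilon),\qquad
a=\eta^2s,\qquad \theta=\eta^2(c-1).
\]
We have $[\bR,\bS]=i$, $[\bR^\dag,\bR]=[\bS^\dag,\bS]=-s$ and
$[\bR^\dag,\bS]=-[\bS^\dag,\bR]=ic$. Because $\eta^2$ is a multiple of $2\pi$,
the Weyl relation yields
\begin{equation}\label{eq:rel}
\bU_k\bU_\ell=\bU_\ell\bU_k,\qquad
\bU_k\bU_{k+2}=\bI,\qquad
\bU_\ell^\dag\bU_k=\omega_{\ell-k}\,\bU_k\bU_\ell^\dag,
\end{equation}
where
$(\omega_0,\omega_1,\omega_2,\omega_3)=(e^{-a},e^{-i\theta},e^{a},e^{i\theta})$.
No other property of the stabilizers will be used.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Exponential convergence}\label{sec:expo}

Statements about trajectories have the same \emph{a priori} meaning as
in~\cite[section~3]{SCMSR}. The existence and regularity of solutions
of~\eqref{eq:Lindblad} are not studied: as in finite dimension, one writes
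$\frac{d}{dt}\Tr(\bW\rho)=\Tr(\cL^*(\bW)\rho)$ and takes the expectation of
operator inequalities in the state $\rho$. This convention serves only to pass
from~\eqref{eq:main} to~\eqref{eq:decay} below.

\begin{theorem}[Sellem et al.~\cite{SCMSR}]\label{thm:main}
Let $\eta=2\sqrt\pi$ and $\varepsilon\in(0,\frac1{2\eta}]$, and define
\begin{multline}\label{eq:kappa}
\kappa=\big(\sinh(\eta^2s)-\sin(\eta^2c)\big)\big(1-e^{-3\eta^2s/2}\big)\\
-\big(\cosh(\eta^2s)-\cos(\eta^2c)\big)\big(1+e^{-3\eta^2s/2}\big).
\end{multline}
Then $\kappa>0$, $\kappa=2\eta^4\varepsilon^2+O(\varepsilon^3)$ as
$\varepsilon\to0^+$, and
\begin{equation}\label{eq:main}
\ip{\psi}{\cL^*(\bW)\psi}\le-\kappa\,\ip{\psi}{\bW\psi}
\qquad\text{for all }\psi\in\cE .
\end{equation}
Hence any density operator $\rho(t)$ governed by~\eqref{eq:Lindblad} obeys the
a priori estimate
\begin{equation}\label{eq:decay}
\frac{d}{dt}\Tr\big(\bW\rho(t)\big)\le-\kappa\,\Tr\big(\bW\rho(t)\big).
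\end{equation}
\end{theorem}

The proof, given in appendix~\ref{ap:proof}, follows the shape of the rate.
Collecting terms in~\eqref{eq:kappa} gives $\kappa=\alpha-r\beta$, where
\begin{equation}\label{eq:abr}
\alpha=\cos\theta-\sin\theta-e^{-a},\qquad
\beta=e^{a}-\cos\theta-\sin\theta,\qquad r=e^{-3a/2}.
\end{equation}
The left-hand side of~\eqref{eq:main} is a Hermitian form in the four vectors
$w_k=\bU_k^\dag\bV_k\psi$. Once two squares are added, its diagonal
coefficients equal $-\alpha$, and it couples only opposite vectors $w_k$ and
$w_{k+2}$, with coefficient $\beta$. The number $r$ bounds the cosine of the
angle between these two vectors.

\begin{remark}\label{rmk:d}
Theorem~\ref{thm:main} holds for $\eta=\sqrt{2\pi d}$ with any integer
$d\ge1$, still for $\varepsilon\in(0,\frac1{2\eta}]$. For $d\ge2$ the proof is
unchanged. The case $d=1$, stated in~\cite[remark~1]{SCMSR}, needs one more
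Taylor term in the proof that $\kappa>0$; see the end of
appendix~\ref{ap:scalar}.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Concluding remarks}\label{sec:conclusion}

The Lyapunov function, the rate and the starting identity~\eqref{eq:form} are
due to~\cite{SCMSR}. The intermediate bound~\eqref{eq:pairs} is also equivalent
to one found there by diagonalization, and our two squares correspond to two of
the eigenvectors used there.

The simplification comes mainly from the two Cauchy--Schwarz
estimates~\eqref{eq:angle} and~\eqref{eq:length}. They replace the half
translations, the expansions in functions of $\bQ$ and $\bP$, the operator
inequality~\cite[lemma~1]{SCMSR} and the final comparison of hyperbolic
cosines. In addition, a concavity argument replaces the numerical checks.

Operators satisfying $\bB\bB^\dag=q\,\bB^\dag\bB$ were studied by
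\^Ota~\cite{Ota} under the name of $q$-normal operators. The identity
$\|\bB^\dag\phi\|=\sqrt q\,\|\bB\phi\|$, which we use for~\eqref{eq:angle}, is
their basic property (see also~\cite[section~2]{CSS}). From this point of view,
the exponent $3a/2$ in the rate has a simple origin: each stabilizer satisfies
such a relation, and opposite vectors are three factors apart.

\begin{thebibliography}{9}

\bibitem{GKP}
D.~Gottesman, A.~Kitaev, and J.~Preskill.
Encoding a qubit in an oscillator.
\emph{Phys. Rev. A}, 64:012310, 2001.

\bibitem{ASR}
R.~Azouit, A.~Sarlette, and P.~Rouchon.
Well-posedness and convergence of the Lindblad master equation for a quantum
harmonic oscillator with multi-photon drive and damping.
\emph{ESAIM: COCV}, 22(4):1353--1369, 2016.

\bibitem{RSG}
B.~Royer, S.~Singh, and S.~M. Girvin.
Stabilization of finite-energy Gottesman-Kitaev-Preskill states.
\emph{Phys. Rev. Lett.}, 125:260509, 2020.

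\bibitem{SCMSR}
L.-A. Sellem, P.~Campagne-Ibarcq, M.~Mirrahimi, A.~Sarlette, and P.~Rouchon.
Exponential convergence of a dissipative quantum system towards finite-energy
grid states of an oscillator.
In \emph{61st IEEE Conference on Decision and Control}, pages 5149--5154, 2022.
arXiv:2203.16836.

\bibitem{PRX}
L.-A. Sellem, A.~Sarlette, Z.~Leghtas, M.~Mirrahimi, P.~Rouchon, and
P.~Campagne-Ibarcq.
Dissipative protection of a GKP qubit in a high-impedance superconducting
circuit driven by a microwave frequency comb.
\emph{Phys. Rev. X}, 15:011011, 2025.

\bibitem{RRS}
R.~Robin, P.~Rouchon, and L.-A. Sellem.
Stabilization of finite-energy grid states of a quantum harmonic oscillator by
reservoir engineering with two dissipation channels.
arXiv:2604.13529, 2026.

\bibitem{Ota}
S.~\^Ota.
Some classes of $q$-deformed operators.
\emph{J. Operator Theory}, 48(1):151--186, 2002.

\bibitem{CSS}
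J.~Cimpri\v{c}, Yu.~Savchuk, and K.~Schm\"udgen.
On $q$-normal operators and quantum complex plane.
arXiv:1101.3009, 2011.

\end{thebibliography}

\appendix

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of theorem~\ref{thm:main}}\label{ap:proof}

Lemma~\ref{lem:scalar} below gives the expansion of $\kappa$ and shows that
$\sin\theta$, $\beta$ and $\kappa$ are positive. To prove~\eqref{eq:main}, fix
$\psi\in\cE$ and set
\[
v_k=\bV_k\psi,\qquad w_k=\bU_k^\dag v_k .
\]
The $\bV_k$ commute, so
\[
\cL^*(\bW)=\sum_k\bV_k^\dag\bW\bV_k-\bW^2
=\sum_{k,\ell}\bV_k^\dag[\bV_\ell^\dag,\bV_k]\bV_\ell .
\]
By~\eqref{eq:rel},
$[\bV_\ell^\dag,\bV_k]=(\omega_{\ell-k}-1)\bU_k\bU_\ell^\dag$, and thus
\begin{equation}\label{eq:form}
\ip{\psi}{\cL^*(\bW)\psi}=\sum_{k,\ell}(\omega_{\ell-k}-1)\ip{w_k}{w_\ell}.
\end{equation}

\paragraph{Two squares.}
Add to the right-hand side the non-negative quantity
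\[
(1-\cos\theta)\,\Big\|\sum_kw_k\Big\|^2
+\sin\theta\,\Big\|\sum_ki^kw_k\Big\|^2 .
\]
The coefficient of $\ip{w_k}{w_{k+j}}$ becomes
$\omega_j-\cos\theta+i^j\sin\theta$. For $j=0,1,2,3$, this equals
$-\alpha,\,0,\,\beta,\,0$. Therefore
\begin{equation}\label{eq:pairs}
\ip{\psi}{\cL^*(\bW)\psi}\le
-\alpha\sum_k\|w_k\|^2+\beta\sum_k|\ip{w_k}{w_{k+2}}| .
\end{equation}

\paragraph{Angle between opposite vectors.}
From $\bU_k\bU_{k+2}=\bI$ we get
\begin{equation}\label{eq:opposite}
v_k=-\bU_kv_{k+2},\qquad v_{k+2}=\bU_k^\dag w_{k+2}.
\end{equation}
Hence $w_k=\bB w_{k+2}$ with $\bB=-\bU_k^\dag\bU_k\bU_k^\dag$.
By~\eqref{eq:rel},
\[
\bB\bB^\dag=(\bU_k^\dag\bU_k)^3=e^{-3a}(\bU_k\bU_k^\dag)^3=r^2\,\bB^\dag\bB,
\]
so $\|\bB^\dag w_{k+2}\|=r\|\bB w_{k+2}\|=r\|w_k\|$. The Cauchy--Schwarz
inequality gives
\begin{equation}\label{eq:angle}
|\ip{w_k}{w_{k+2}}|=|\ip{w_{k+2}}{\bB^\dag w_{k+2}}|
\le r\,\|w_k\|\,\|w_{k+2}\|
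\le\tfrac r2\big(\|w_k\|^2+\|w_{k+2}\|^2\big).
\end{equation}

\paragraph{Comparison with $\bW$.}
By~\eqref{eq:opposite} and the Cauchy--Schwarz inequality,
\[
\|v_k\|^2=-\ip{v_k}{\bU_kv_{k+2}}=-\ip{w_k}{v_{k+2}}
\le\tfrac12\big(\|w_k\|^2+\|v_{k+2}\|^2\big).
\]
Summing over $k$, we obtain
\begin{equation}\label{eq:length}
\ip{\psi}{\bW\psi}=\sum_k\|v_k\|^2\le\sum_k\|w_k\|^2 .
\end{equation}

Since $\beta>0$ and $\alpha-r\beta=\kappa>0$, the
bounds~\eqref{eq:pairs}, \eqref{eq:angle} and~\eqref{eq:length} combine into
\[
\ip{\psi}{\cL^*(\bW)\psi}\le-\kappa\sum_k\|w_k\|^2
\le-\kappa\,\ip{\psi}{\bW\psi}.
\]
This is~\eqref{eq:main}, and its expectation in $\rho(t)$
is~\eqref{eq:decay}.\qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A scalar inequality}\label{ap:scalar}

\begin{lemma}\label{lem:scalar}
Let $\eta\ge2\sqrt\pi$ and $0<\varepsilon\le\frac1{2\eta}$, and let
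$\kappa=\alpha-r\beta$ with $\alpha,\beta,r$ as in~\eqref{eq:abr}. Then
$0<\theta<\pi/6$, $\beta>0$ and $\kappa>0$. For fixed $\eta$,
$\kappa=2\eta^4\varepsilon^2+O(\varepsilon^3)$ as $\varepsilon\to0^+$.
\end{lemma}

\begin{proof}
From $\tanh\varepsilon\le\varepsilon$ and $\varepsilon^2<1/25$ we get
\[
0<\theta=2\eta^2\sinh^2\varepsilon
\le\frac{2\eta^2\varepsilon^2}{1-\varepsilon^2}<\frac{25}{48}<\frac\pi6 .
\]
Since $\theta=a\tanh\varepsilon<a$, we have $\beta\ge(1+a)-1-\theta>0$. Next,
\[
\kappa=(1+r)\cos\theta-(1-r)\sin\theta-\big(e^{-a/2}+e^{-a}\big).
\]
As $a=2\eta^2\varepsilon+O(\varepsilon^3)$ and $\theta=O(\varepsilon^2)$, this
gives
\[
\kappa=(1-e^{-a/2})(1-e^{-a})+O(\varepsilon^3)
=2\eta^4\varepsilon^2+O(\varepsilon^3).
\]
For the sign, note that $a^2=\eta^2(c+1)\theta\ge8\pi\theta$, whence
\begin{equation}\label{eq:taylor}
\frac{1+r}{e^{-a/2}+e^{-a}}=2\cosh(a/2)-1\ge1+\frac{a^2}4\ge1+2\pi\theta .
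\end{equation}
It follows that
\[
\frac{\kappa}{1+r}\ge f(\theta)\triangleq
\cos\theta-\sin\theta-\frac1{1+2\pi\theta}.
\]
The function $f$ is concave on $[0,\pi/6]$, with $f(0)=0$ and
$f(\pi/6)>\frac13-\frac14$. It is therefore positive on $(0,\pi/6]$.
\end{proof}

In the case $\eta=\sqrt{2\pi}$ of remark~\ref{rmk:d}, only the proof that
$\kappa>0$ changes. Now $a^2\ge4\pi\theta$, and keeping the term in $a^4$
bounds the left-hand side of~\eqref{eq:taylor} from below by $g(\pi\theta)$,
where $g(x)=1+x+x^2/12$. Both roots of $g$ are negative, so $1/g$ is convex on
$[0,\infty)$. The function $\cos\theta-\sin\theta-1/g(\pi\theta)$ is thus
concave on $[0,\pi/6]$ and vanishes at $0$. It is positive at $\pi/6$ because
$g(\pi^2/6)>g(8/5)>14/5>1+\sqrt3$, and we conclude as before.

\end{document}
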